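# Subsampling and the Limits of Efficient Private Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ullman and Vadhan proved that, if one-way functions exist, a polynomial-time algorithm whose synthetic database preserves all two-way marginals must give away one row of its input. Under the same assumption, we determine how many rows it must give away. For $n$ rows, $d$ binary columns and any fixed $\eta>0$, a sufficiently small error $\alpha$ lets an efficient attacker recover $\Omega(\min\{n,\ \alpha^{-2}\log d,\ d^{2-\eta}\})$ rows exactly.

This yields the trade-off between privacy and accuracy in polynomial time. For $n=\mathrm{poly}(d)$, all $0\le\varepsilon\le d^{1-\eta}$ and all $\delta\le1/2$, the optimal error of an $(\varepsilon,\delta)$-differentially private algorithm is
$$\min\Big\{1,\ \sqrt{\tfrac{\log d}{\delta n}},\ \tfrac{d}{\delta n}\Big\}.$$
This is tight up to a constant factor when $\delta n\le d^{2-\eta}$, and up to a factor $d^{\eta}$ otherwise. The theorem of Ullman and Vadhan is the case $\delta\ll1/n$. The matching algorithm reweights a random subsample and has $\varepsilon=0$. All of the results extend to $k$-way marginals.

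## 1. Introduction

A synthetic database is a table of artificial records that imitates the statistics of a sensitive table. It is meant to offer more protection than a published sample of the real records. We show that, in the worst case and in polynomial time, it cannot.

**Differential Privacy.** An algorithm is $(\varepsilon,\delta)$-differentially private [9] if changing one input row raises the probability of any event by at most a factor $e^\varepsilon$ and an additive term $\delta$. The two parameters permit different things. The factor $e^\varepsilon$ lets every row have a slight influence on the output, as when noise is added to a count. The term $\delta$ lets a row be exposed outright: publishing $\delta n$ random rows out of $n$ is $(0,\delta)$-differentially private.

**Previous Results on Synthetic Data.** A *$k$-way marginal* of $D\in(\{0,1\}^d)^n$ is the fraction of rows satisfying a conjunction of at most $k$ literals. The *error* of a synthetic database is its largest deviation from $D$ on such a marginal. Barak et al. [3] constructed accurate and private synthetic data in time $\mathrm{poly}(n,2^d)$. Dwork et al. [10] used digital signatures to rule out polynomial time for certain artificial queries.

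Ullman and Vadhan [22] added probabilistically checkable proofs (PCPs) and obtained hardness for two-way marginals. Assuming one-way functions, they construct databases on which any efficiently computed output with small constant error reveals an input row. Ghazi et al. recently gave a related hardness result for private coresets [11], and efficient algorithms for query families of bounded treewidth [12].

An attack that recovers one row contradicts privacy only when $\delta$ is below about $1/n$. It leaves open whether a few real rows could support a highly accurate synthetic database whose other rows are invented.

Attacks on many rows are known for information-theoretic reasons. They include reconstruction from marginals [14], tracing [2, 8] and memorization in learning [7]. Such arguments apply to inefficient algorithms too, so they cannot apply once $n$ is large enough for noisy marginals to be accurate.

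**Our Results.** We keep the assumption of [22] and strengthen the conclusion.

**Theorem 1.1.** *Suppose one-way functions exist, and fix $k\ge2$ and $\eta\in(0,1)$. There is a constant $c>0$ such that the following holds for every polynomially bounded $n=n(d)$, every $\varepsilon\le d^{1-\eta}$ and every $\delta\le1/2$. Every polynomial-time $(\varepsilon,\delta)$-differentially private algorithm that outputs a synthetic database has, for all large $d$, worst-case expected error for $k$-way marginals at least*
$$
c\cdot\min\Big\{1,\sqrt{\frac{\log d}{\delta n}}\Big\}\quad\text{if }\delta n\le d^{k-\eta},
\qquad\qquad
c\cdot\frac{d^{(k-\eta)/2}}{\delta n}\quad\text{if }\delta n> d^{k-\eta}.
$$

When $\delta=0$ the minimum is read as $1$. The next theorem matches the first bound up to a constant factor, and the second up to a factor $d^\eta$.

**Theorem 1.2.** *For every fixed $k$ and every $\delta\le1/2$, there is a $(0,\delta)$-differentially private algorithm that runs in time $\mathrm{poly}(n,d)$ and outputs a synthetic database whose expected error for $k$-way marginals is*
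$$
O\Big(\min\Big\{1,\ \sqrt{\frac{\log d}{\delta n}},\ \frac{d^{k/2}\log^2(dn)}{\delta n}\Big\}\Big).
$$

Thus raising $\varepsilon$ from $0$ to $d^{1-\eta}$ gains an efficient algorithm essentially nothing. This range cannot be extended to $\varepsilon=d$. Replacing each row by a uniformly random one with probability $(2/e)^d$ is $(d,0)$-differentially private and has exponentially small expected error.

Theorem 1.1 comes from an attack that applies to every efficient algorithm, private or not.

**Theorem 1.3.** *Suppose one-way functions exist, and fix $k\ge2$ and $\eta\in(0,1)$. There are a constant $c>0$, a polynomial-time attacker $\mathcal T$ and, for every polynomially bounded $n$, an efficiently samplable distribution on $n$-row databases $D$, with the following property. Let $\widehat D$ be computed from $D$ by any polynomial-time algorithm, and let $\alpha$ be its error for $k$-way marginals. Except with negligible probability, if $\alpha\le c$ then $\mathcal T(\widehat D)$ is a set of $t\ge1$ distinct rows of $D$, and*
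$$
t>d^{k-\eta}\qquad\text{or}\qquad \alpha\ge c\Big(1-\frac tn\Big)\min\Big\{1,\sqrt{\frac{\log d}{t}}\Big\}.
$$

For $\alpha<c/2$ this gives $t=\Omega(\min\{n,\ \alpha^{-2}\log d,\ d^{k-\eta}\})$. A random sample of $O(\alpha^{-2}\log d)$ rows achieves error $\alpha$, so the middle term is optimal. The last term is nearly optimal, because by Carathéodory's theorem some $O(d^k)$ suitably weighted rows reproduce all the marginals.

For example, let $k=2$ and $n=d^2$. Gaussian noise followed by an exponential-time fitting step gives synthetic data with error $\tilde O(1/d)$, with $\varepsilon=1$ and negligible $\delta$. In polynomial time, even error $d^{-0.99}$ exposes $n^{0.99}$ rows.

**Techniques.** As in [10, 22], our rows contain signatures, and as in [22] we enforce their validity through PCPs. The lower bound needs two further steps.

First, we force the synthetic database to be a reweighting of real rows. Each row holds a random identifier and a long random *payload*. Every payload bit is signed together with the identifier and receives its own PCP of proximity. The use of one such proof per bit follows the relaxed locally decodable codes of Ben-Sasson et al. [4]. We can then assign each synthetic row to a real row so that, in *every* payload column, all but an $O(\alpha)$ fraction of the synthetic rows agree with their real counterparts. Agreement on an average column would not suffice, since the large errors we seek occur on few marginals.

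Second, we prove that no weighting of $t\le d^{k-\eta}$ random payloads does much better than a random sample of size $t$, even if the rows and weights are chosen after seeing the data. The difficulty is that the roughly $d^k$ marginals are strongly dependent. We handle this with a restricted isometry bound and Talagrand's inequality.

Our algorithm fits weights on a small set of rows to noisy answers. Earlier work does this with public rows [15] or data-independent rows [5]. We use a subsample of the private data, and bound the distance from the true marginals to its convex hull.

## 2. Preliminaries

### 2.1. Sanitizers

Let $\mathcal Q_k$ be the set of conjunctions of between $1$ and $k$ literals on $d$ variables, so $|\mathcal Q_k|\le(2d)^k$. For a function $f$ on rows, $f(D)$ denotes its average over the rows of $D$. Define
$$\mathrm{err}_k(D,\widehat D)=\max_{f\in\mathcal Q_k}|f(D)-f(\widehat D)|.$$
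In this paper a *sanitizer* is a randomized algorithm that maps $D\in(\{0,1\}^d)^n$ to a nonempty database $\widehat D$ with $d$ columns and any number of rows.

**Definition 2.1.** *(Differential Privacy)* A sanitizer $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[\mathcal A(D)\in W]\le e^\varepsilon\Pr[\mathcal A(D')\in W]+\delta$ for every event $W$ and all $D,D'$ that differ in one row.

Logarithms are natural. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. Database sizes and privacy parameters are functions of $d$ computable in time $\mathrm{poly}(d)$. A function is *negligible*, written $\mathrm{negl}$, if it is eventually smaller than every inverse polynomial.

### 2.2. Probabilistic Inequalities

Let $z$ be uniform in $\{\pm1\}^r$ and let $a\in\mathbb R^r$. Hoeffding's inequality gives $\Pr[|\langle a,z\rangle|>\lambda\|a\|_2]\le2e^{-\lambda^2/2}$. In the other direction, $\mathbb E\langle a,z\rangle^4\le3\|a\|_2^4$, so the Paley–Zygmund inequality and symmetry give
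$$\Pr\big[\langle a,z\rangle\ge\|a\|_2/2\big]\ge3/32>e^{-3}.\tag{1}$$

**Fact 2.2.** (Talagrand [21]) *For every convex set $\mathcal K\subseteq\mathbb R^r$ and every $\lambda>0$,*
$$\Pr[z\in\mathcal K]\cdot\Pr[\mathrm{dist}_2(z,\mathcal K)\ge\lambda]\le e^{-\lambda^2/16}.$$

## 3. Relationship with PCPs of Proximity

This section shows that accuracy for two-way marginals forces almost all synthetic rows to encode satisfying assignments of a given circuit. We use the same two objects as the proof of [22, Theorem 3.5]. The size $|C|$ of a circuit includes its inputs.

**Fact 3.1.** (Codes [20]) *There are a constant $\rho\in(0,1)$ and a systematic binary code $E$ that maps $r$ bits to $O(r)$ bits. Its encoding circuits have size $r^{1+o(1)}$ and are constructible in polynomial time. A polynomial-time decoder $\mathrm{Dec}$ corrects any $\rho$ fraction of errors.*

We let $\mathrm{Dec}$ return some $r$-bit string on every received word. For $r=1$, we take $E$ and $\mathrm{Dec}$ to be the identity.

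**Fact 3.2.** (PCPs of proximity [4, Theorem 3.3], in the form used in [22]) *For every $\rho'>0$ there are constants $q,\beta>0$ such that a circuit $C'$ can be mapped in polynomial time to a list of $|C'|^{1+o(1)}$ constraints. Each constraint reads at most $q$ bits of a pair $(w,\pi)$, where $w$ is an input to $C'$ and $|\pi|=|C'|^{1+o(1)}$. Moreover:*

1. *If $C'(w)=1$, a proof $\pi$ for which every constraint holds can be computed in polynomial time.*
2. *If $w$ has relative distance more than $\rho'$ from every input accepted by $C'$, then for every $\pi$ at least a $\beta$ fraction of the constraints fail.*

**Lemma 3.3.** *There is an absolute constant $K\ge1$ with the following property. Let $C$ be a circuit with $r\le3$ string arguments. From $C$ and a satisfying tuple $u=(u_1,\dots,u_r)$, one can compute in polynomial time a string $\mathrm{Pf}(C;u)$ whose length is $|C|^{1+o(1)}$ and depends only on $C$.*

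*Suppose fixed disjoint blocks of columns of $D$ contain, in each row, the strings $E(u_1),\dots,E(u_r),\mathrm{Pf}(C;u)$ for some satisfying tuple $u$. Let $\mathrm{err}_2(D,\widehat D)\le\alpha$. Then in all but a $K\alpha$ fraction of the rows of $\widehat D$, the contents $w_1,\dots,w_r$ of the first $r$ of these blocks satisfy*
$$C(\mathrm{Dec}(w_1),\dots,\mathrm{Dec}(w_r))=1.$$

We say that such a row *passes* $C$.

*Proof.* Let $h$ be the largest of the $r$ codeword lengths. Repeat each codeword until its total length lies between $h$ and $2h$. Let $C'$ accept exactly the concatenations that arise in this way from satisfying tuples. Since $E$ is systematic, we can take $|C'|=|C|^{1+o(1)}$.

Apply Fact 3.2 to $C'$ with $\rho'=\rho/6$. The repetitions are not stored: a constraint that reads a repeated position reads the original. The string $\mathrm{Pf}(C;u)$ consists of $\pi$ and some indicator bits. For each constraint, and each assignment $\tau$ to its columns that satisfies it, the indicator $b_\tau$ records whether these columns equal $\tau$.

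Fix a constraint. In $D$, the frequencies of the events $b_\tau=1$ sum to $1$. Also in $D$, each event "$b_\tau=1$ and a given column disagrees with $\tau$" has frequency $0$. All these events belong to $\mathcal Q_2$. So the pattern $\tau$ has frequency at least $b_\tau(D)-(q+1)\alpha$ in $\widehat D$. Summing over $\tau$, the constraint fails on at most a $2^q(q+1)\alpha$ fraction of $\widehat D$.

Set $K=2^q(q+1)/\beta$. By Markov's inequality, all but a $K\alpha$ fraction of the rows violate less than a $\beta$ fraction of the constraints. For such a row, the repeated string has length at most $6h$, so it differs in at most $\rho h$ positions from the string arising from some satisfying tuple $u$. Each $w_i$ is therefore within relative distance $\rho$ of $E(u_i)$, and decodes to $u_i$. ∎

## 4. Reweighting Random Databases

This section uses no computational assumptions. Fix $k\ge2$, let $L$ grow, and let $N\le\mathrm{poly}(L)$. For each $i\in[N]$, draw independent uniform vectors $y_i^{(1)},\dots,y_i^{(k)}\in\{\pm1\}^L$, and put
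$$Y_i=y_i^{(1)}\otimes\cdots\otimes y_i^{(k)}\in\{\pm1\}^{L^k}.$$
We want a lower bound on $\|\sum_iv_iY_i\|_\infty$ for sparse vectors $v$ that may depend on the $Y_i$. Write $\ell=\log L$ and $R=\lfloor L/\ell^5\rfloor$.

### 4.1. A Bound in the Euclidean Norm

Define the unit vectors $X_i^{(j)}=L^{-j/2}\,y_i^{(1)}\otimes\cdots\otimes y_i^{(j)}$, with $X_i^{(0)}=1$. Let $P_j$ be the event that
$$\tfrac12\|v\|_2^2\le\Big\|\sum_iv_iX_i^{(j)}\Big\|_2^2\le2\|v\|_2^2\qquad\text{for all $R^j$-sparse }v\in\mathbb R^N.$$
If $P_j$ holds, then splitting the support into pieces of size at most $R^j$ and applying Cauchy–Schwarz gives, for every $t$,
$$\Big\|\sum_iv_iX_i^{(j)}\Big\|_2^2\le2\lceil t/R^j\rceil\,\|v\|_2^2\qquad\text{for all $t$-sparse }v.\tag{2}$$

Bounds of this kind are known for random row products [14, 18] and for matrices with independent columns [1]. We prove the version we need, using decoupling as in [1] and flat vectors as in [6].

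**Lemma 4.1.** *With probability $1-\mathrm{negl}(L)$, all of $P_0,\dots,P_k$ hold.*

*Proof.* The event $P_0$ always holds. Condition on the first $j-1$ factors and suppose $P_{j-1}$ holds. Write $a_i=X_i^{(j-1)}$ and $z_i=y_i^{(j)}$. Regard $Xv=\sum_iv_iX_i^{(j)}$ as the matrix $L^{-1/2}\sum_iv_ia_iz_i^{\mathsf T}$, with the entrywise Euclidean norm. Let $\Lambda$ be the maximum of $\|Xv\|_2$ over $R^j$-sparse unit vectors.

Call a unit vector *flat* if its nonzero entries have equal magnitude. Let $g,h$ be flat vectors with disjoint supports, where $|\mathrm{supp}\,h|\le|\mathrm{supp}\,g|=t\le R^j$. Condition on the $z_i$ with $i\in\mathrm{supp}\,h$, which fixes $U=Xh$. Then
$$\langle Xg,U\rangle=L^{-1/2}\sum_ig_i\langle U^{\mathsf T}a_i,z_i\rangle$$
is a linear combination of independent signs. By (2), the matrix with columns $(a_i)_{i\in\mathrm{supp}\,g}$ has squared operator norm at most $2R$. The squared coefficients of the signs therefore sum to at most $2R\|U\|_2^2/(Lt)$. By Hoeffding's inequality,
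$$|\langle Xg,Xh\rangle|\le2\ell^{-3/2}\|Xh\|_2\le2\ell^{-3/2}\Lambda\tag{3}$$
except with probability $2e^{-t\ell^2}$. There are at most $(2N+1)^{2t}=e^{O(t\ell)}$ such pairs for each $t$. So, except with negligible probability, (3) holds for all of them.

Next consider any $R^j$-sparse $v$, with its entries ordered so that $|v_1|\ge|v_2|\ge\cdots$. It equals $\sum_r(|v_r|-|v_{r+1}|)\sqrt r\,g^{(r)}$, where $g^{(r)}$ is the flat vector with the signs of $v$ on the first $r$ coordinates. The coefficients are nonnegative, and their sum is
$$\sum_r|v_r|(\sqrt r-\sqrt{r-1})\le\sum_r|v_r|/\sqrt r\le\sqrt{1+k\ell}\,\|v\|_2.$$

Finally, let $v$ be an $R^j$-sparse unit vector. Split it as $v'+v''$ by sending each coordinate to one side at random. Decomposing both parts into flat vectors and applying (3),
$$\big|\|Xv\|_2^2-1\big|=4\,\big|\mathbb E\langle Xv',Xv''\rangle\big|\le8(1+k\ell)\,\ell^{-3/2}\Lambda=o(1)\cdot\Lambda.$$
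Taking the maximum over $v$ shows that $\Lambda\le1+o(1)$, and $P_j$ follows. ∎

### 4.2. A Bound in the Maximum Norm

Lemma 4.1 controls a typical coordinate. The next theorem gains the factor $\sqrt{\log L}$ that appears in the largest one.

**Theorem 4.2.** *Fix $\xi\in(0,1)$ and let $s=\lfloor L^{k-\xi}\rfloor$. Fix an $s$-sparse vector $b\in\mathbb R^N$ and a set $G\subset\mathbb R$ of size $\mathrm{poly}(L)$. With probability $1-\mathrm{negl}(L)$ the following holds. For every $S\subseteq[N]$ of size $t\in[1,s]$, and every $v$ with $v_i\in G$ for $i\in S$ and $v_i=b_i$ for $i\notin S$,*
$$\Big\|\sum_iv_iY_i\Big\|_\infty\ge\frac{\sqrt\xi}{100}\,\min\Big\{1,\sqrt{\frac\ell t}\Big\}\sum_{i\in S}|v_i|.\tag{4}$$

*Proof.* There are at most $(N|G|)^t=e^{O(t\ell)}$ pairs $(S,v)$ with $|S|=t$. By Lemma 4.1 and a union bound, it suffices to show for each pair that
$$\Pr[P_{k-1}\text{ and }P_k\text{ hold, and (4) fails}]\le\exp(-tL^{\xi/3}).\tag{5}$$
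Fix a pair. We may assume that $v$ is nonzero on $S$, and rescale it so that $\sum_{i\in S}|v_i|=1$.

Suppose first that $\|v\|_2^2\ge\ell/t$. The vector $v$ is $2s$-sparse, and $2s\le R^k$ for large $L$. So $P_k$ gives
$$\Big\|\sum_iv_iY_i\Big\|_\infty\ge L^{-k/2}\Big\|\sum_iv_iY_i\Big\|_2\ge\sqrt{\ell/(2t)},$$
which implies (4).

From now on suppose $\|v\|_2^2<\ell/t$, and let $F=\{i\in S:|v_i|\le2\ell/t\}$. The entries in $S\setminus F$ have total magnitude at most $\|v\|_2^2\cdot t/(2\ell)<1/2$. Hence $\sum_{i\in F}|v_i|\ge1/2$. Put
$$q=\min\{t,\lfloor\xi\ell/30\rfloor\},\qquad\theta=\tfrac1{12}\sqrt{q/t},\qquad p=L^{-\xi/10}.$$
For large $L$, the right side of (4) is at most $\theta$.

*One coordinate.* We use the block argument of Montgomery-Smith [16]. Split $F$ into at most $q$ blocks, each of size at most $2t/q$. Let $z$ be uniform in $\{\pm1\}^F$. By (1), with probability at least $e^{-3q}\ge p$, every block $I$ satisfies
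$$\sum_{i\in I}v_iz_i\ge\tfrac12\Big(\sum_{i\in I}v_i^2\Big)^{1/2}\ge\tfrac12\sqrt{\tfrac q{2t}}\sum_{i\in I}|v_i|.$$
In that case $\sum_{i\in F}v_iz_i\ge2\theta$. By symmetry, for every real number $\omega$ and all signs $a_i$,
$$\Pr\Big[\Big|\omega+\sum_{i\in F}v_ia_iz_i\Big|\ge2\theta\Big]\ge p.\tag{6}$$

*Independent slices.* Write $Y_i=a_i\otimes y_i^{(k)}$, where now $a_i\in\{\pm1\}^M$ and $M=L^{k-1}$. Condition on the first $k-1$ factors, assuming $P_{k-1}$, and on $y_i^{(k)}$ for all $i\notin F$. Let $B$ be the matrix with columns $(v_ia_i)_{i\in F}$.

Fixing the last index of $\sum_iv_iY_i$ divides it into $L$ slices. These have the form $\omega_j+Bz_j$, where the $\omega_j\in\mathbb R^M$ are fixed and the $z_j\in\{\pm1\}^F$ are independent and uniform. If (4) fails, then every $z_j$ lies in the corresponding convex set
$$\mathcal K_j=\{z\in\mathbb R^F:\|\omega_j+Bz\|_\infty\le\theta\}.$$

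*The case $t\le\sqrt L$.* By (6), $\Pr[z_j\in\mathcal K_j]\le1-p$. All $L$ events hold with probability at most $e^{-pL}\le\exp(-tL^{0.4})$, which gives (5).

*The case $t>\sqrt L$.* Let $t'=\min\{t,R^{k-1}\}$. By (2) and the definition of $F$,
$$\|B\|_{\mathrm{op}}^2\le2M\lceil t/R^{k-1}\rceil\,(2\ell/t)^2\le\frac{16M\ell^2}{t\,t'}.$$
By (6), the expected fraction of coordinates of $\omega_j+Bz_j$ with magnitude at least $2\theta$ is at least $p$. So this fraction is at least $p/2$ with probability at least $p/2$. When that happens, every $z\in\mathcal K_j$ has $\|B(z_j-z)\|_2^2\ge\theta^2pM/2$. Since $\theta^2\ge1/(144t)$, we then have
$$\mathrm{dist}_2(z_j,\mathcal K_j)^2\ge\lambda^2:=\frac{p\,t'}{4608\,\ell^2}.$$
Fact 2.2 now gives $\Pr[z_j\in\mathcal K_j]\le(2/p)e^{-\lambda^2/16}$. Because $t'\ge\sqrt L$, we have $\lambda^2\ge L^{0.4-o(1)}$, so this probability is at most $e^{-\lambda^2/32}$.

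Finally, $t\le L^{k-\xi}$ and $R^{k-1}=L^{k-1-o(1)}$ imply $t'\ge tL^{\xi-1-o(1)}$. All $L$ events therefore hold with probability at most
$$\exp(-L\lambda^2/32)\le\exp(-tL^{0.9\xi-o(1)}),$$
which again gives (5). ∎

## 5. Hard-to-Sanitize Distributions from Signed Payloads

### 5.1. Digital Signature Schemes

**Fact 5.1.** ([17]; [13, Section 6.5.2]) *If one-way functions exist, there is a stateless signature scheme $(\mathrm{Gen},\mathrm{Sign},\mathrm{Ver})$, with deterministic verification, that has the following property. A polynomial-time algorithm given the verification key and a signing oracle has only negligible probability of producing an accepted message–signature pair that the oracle did not issue.*

These are the *super-secure* schemes of [22]. We may assume that the lengths of keys and signatures are fixed by the security parameter and the message length.

### 5.2. The Distribution and the Attacker

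Fix $k\ge2$ and $\eta\in(0,1)$. Let $L=\lceil d^{1-\eta/(4k)}\rceil$. The security parameter is $\kappa=\lceil d^\zeta\rceil$, for a small constant $\zeta>0$ chosen below.

A *record* is a tuple $\mathit{rec}=(vk,\mathit{id},y,\sigma_1,\dots,\sigma_{kL})$, with identifier $\mathit{id}\in\{0,1\}^\kappa$ and payload $y\in\{0,1\}^{kL}$. It is *valid* if $\mathrm{Ver}_{vk}(\mathit{id}\|j\|y_j,\sigma_j)=1$ for every $j\in[kL]$, where $j$ is written with a fixed number of bits. Each key $vk$ determines the following circuits.

- $C_0(\mathit{id},\mathit{rec})$ accepts if $\mathit{rec}$ is a valid record with key $vk$ and identifier $\mathit{id}$.
- For $j\in[kL]$, $C_j(\mathit{id},b,\sigma)$ accepts if $\mathrm{Ver}_{vk}(\mathit{id}\|j\|b,\sigma)=1$.

For a valid record, $\mathrm{Row}(\mathit{rec})$ is the concatenation of
$$E(\mathit{rec}),\quad E(\mathit{id}),\quad\mathrm{Pf}(C_0;\mathit{id},\mathit{rec}),\quad\big(y_j,\ E(\sigma_j),\ \mathrm{Pf}(C_j;\mathit{id},y_j,\sigma_j)\big)_{j\in[kL]}.$$
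All the proofs refer to the same block $E(\mathit{id})$. The total length is $(L\cdot\mathrm{poly}(\kappa))^{1+o(1)}$. We choose $\zeta$ so that this is at most $d$ for large $d$, and pad with zeros to length $d$.

> **Distribution $\mathcal D_{n,N}$, for $1\le N\le n$.**
> 1. Draw $(sk,vk)\leftarrow\mathrm{Gen}(1^\kappa)$.
> 2. For each $i\in[N]$, draw $\mathit{id}_i$ and $y_i$ uniformly. Sign the $kL$ messages $\mathit{id}_i\|j\|y_{ij}$ to form a valid record $\mathit{rec}_i$. Let $x_i=\mathrm{Row}(\mathit{rec}_i)$.
> 3. Output $x_1,\dots,x_N$, followed by $n-N$ further copies of $x_N$.

> **Attacker $\mathcal T(\widehat D)$.**
> 1. Decode the first block of every row to a record.
> 2. If no key appears in more than half of these records, output $\emptyset$.
> 3. Otherwise output the set of all $\mathrm{Row}(\mathit{rec})$, where $\mathit{rec}$ ranges over the decoded records that are valid and have the majority key.

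### 5.3. Main Hardness Result

Theorem 1.3 is the case $N=n$ of the following.

**Theorem 5.2.** *There is a constant $c=c(k,\eta)>0$ with the following property. Let $N\le n\le\mathrm{poly}(d)$ and let $\mathcal A$ be a polynomial-time sanitizer. Draw $D\leftarrow\mathcal D_{n,N}$ and $\widehat D\leftarrow\mathcal A(D)$, and put $\alpha=\mathrm{err}_k(D,\widehat D)$. Except with probability $\mathrm{negl}(d)$, if $\alpha\le c$ then $\mathcal T(\widehat D)$ is a set of $t\ge1$ distinct rows of $D$, and*
$$t>d^{k-\eta}\qquad\text{or}\qquad\alpha\ge c\cdot\frac{N-t}{n}\cdot\min\Big\{1,\sqrt{\frac{\log d}t}\Big\}.$$

To connect this with Section 4, divide each payload $y_i$ into $k$ segments of length $L$, convert bits to signs, and let $Y_i$ be the tensor product of the segments. Let $u$ be the vector of row frequencies in $D$, so that $u_i=1/n$ for $i<N$ and $u_N=(n-N+1)/n$. Let $\hat n$ be the number of rows of $\widehat D$.

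**Lemma 5.3.** *Except with negligible probability, the rows $x_1,\dots,x_N$ are distinct and the following holds whenever $\alpha\le1/(3K)$. We have $\mathcal T(\widehat D)=\{x_i:i\in S\}$ for a nonempty set $S\subseteq[N]$. Moreover, there is a probability vector $w$ supported on $S$, whose entries are multiples of $1/\hat n$, such that*
$$\Big\|\sum_i(w_i-u_i)Y_i\Big\|_\infty\le K'\alpha,\qquad\text{where }K'=2^k+2(k+1)K.\tag{7}$$

*Proof.* Each row of $\widehat D$ yields $2kL$ candidate message–signature pairs. Half of them come from its decoded record. The others come from its decoded identifier block, its payload columns and its decoded signature blocks.

A forger can sample $D$ using its signing oracle, run $\mathcal A$, and search the candidates for an accepted pair that was never issued. This takes time $\mathrm{poly}(d)=\mathrm{poly}(\kappa)$. (The forger guesses $d$ among the polynomially many values that give its $\kappa$.) By Fact 5.1, we may assume that every candidate accepted under $vk$ was issued. We may also assume that the $N$ identifiers are distinct.

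For each $i$ and $j$, exactly one issued pair has a message beginning with $\mathit{id}_i\|j$. This has two consequences.

- Every decoded record that is valid and has key $vk$ equals some $\mathit{rec}_i$.
- If a row passes $C_0$ with decoded record $\mathit{rec}_i$ and also passes $C_j$, then its $j$th payload column equals $y_{ij}$.

By Lemma 3.3, at least $2/3$ of the rows pass $C_0$. So the majority key is $vk$, and the first consequence gives the claim about $\mathcal T$.

Assign each row that passes $C_0$ to the index of its decoded record, which lies in $S$. Assign the other rows to an arbitrary element of $S$. Let $w_i$ be the fraction of rows assigned to $i$.

Fix a tuple $J$ of $k$ payload positions, one in each segment, and let $\chi_J$ be the $\pm1$-valued parity of these columns. Apply Lemma 3.3 to $C_0$ and to each $C_j$ with $j\in J$. By the second consequence, all but a $(k+1)K\alpha$ fraction of the rows agree on $J$ with the payload to which they are assigned. Hence
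$$\Big|\chi_J(\widehat D)-\sum_iw_iY_{i,J}\Big|\le2(k+1)K\alpha.$$
The parity $\chi_J$ is a signed sum of $2^k$ conjunctions, so $|\chi_J(\widehat D)-\chi_J(D)|\le2^k\alpha$. Since $\chi_J(D)=\sum_iu_iY_{i,J}$, this proves (7). ∎

*Proof of Theorem 5.2.* Take $c\le1/(3K)$, and let $S$ and $w$ be as in Lemma 5.3. Suppose $t=|S|\le d^{k-\eta}$.

We use Theorem 4.2 with $\xi=\eta/4$. For large $d$ we have $s\ge d^{k-\eta/2}$ and $\ell\ge\frac12\log d$. Let $G$ consist of all numbers $a/h-a'/n$, for integers $0\le a\le h$ and $0\le a'\le n$ with $h\ge1$ at most the running time of $\mathcal A$. This set has polynomial size. Write
$$\psi=\frac{\sqrt\xi}{100}\min\Big\{1,\sqrt{\frac\ell t}\Big\}.$$

First suppose $N\le s$. Apply Theorem 4.2 with $b=-u$ and $v=w-u$. We have
$$\sum_{i\in S}|v_i|\ge1-\sum_{i\in S}u_i=\sum_{i\notin S}u_i\ge\frac{N-t}n.$$
So (7) gives $K'\alpha\ge\psi(N-t)/n$.

Now suppose $N>s$. Write $u=\frac1n\mathbf 1+u'$, where $u'$ equals $(n-N)/n$ in position $N$ and is zero elsewhere. Apply Theorem 4.2 with $b=-u'$ and $v=w-u'$, for which $\sum_{i\in S}|v_i|\ge N/n$. By Hoeffding's inequality and a union bound, $\|\sum_iY_i\|_\infty\le\sqrt N\log d$ except with negligible probability. So (7) gives
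$$K'\alpha\ge\frac Nn\Big(\psi-\frac{\log d}{\sqrt N}\Big).$$
Here $\psi=\Omega(d^{-(k-\eta)/2})$ and $N>d^{k-\eta/2}$. The right side is therefore at least $\psi N/(2n)$ for large $d$.

In both cases the claimed inequality holds with a constant that depends only on $k$ and $\eta$. ∎

### 5.4. Consequences for Differential Privacy

*Proof of Theorem 1.1.* Use the construction with $\eta/2$ in place of $\eta$, and let $c_0$ be the resulting constant in Theorem 5.2. Set $N=n$ if $\delta n\le d^{k-\eta}$, and $N=\lfloor d^{k-\eta}/\delta\rfloor$ otherwise. In both cases $N\le n$ and $\delta N\le d^{k-\eta}$. Draw $D\leftarrow\mathcal D_{n,N}$.

Consider an index $i$ whose row is placed in $D$ only once. Let $D_{-i}$ be $D$ with that row replaced by $0^d$. The set $\mathcal T(\mathcal A(D_{-i}))$ has polynomial size and is independent of the uniform payload $y_i$, which $x_i$ determines. It therefore contains $x_i$ with probability at most $\mathrm{poly}(d)\,2^{-kL}$. Applying privacy for each fixed $D$ and averaging,
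$$\Pr[x_i\in\mathcal T(\mathcal A(D))]\le e^\varepsilon\,\mathrm{poly}(d)\,2^{-kL}+\delta\le\delta+\mathrm{negl}(d),$$
because $\varepsilon\le d^{1-\eta}=o(L)$.

Let $t$ be the number of indices $i\in[N]$ with $x_i\in\mathcal T(\mathcal A(D))$. The last bound covers every index, except $i=N$ when $N<n$. In that case $\delta N\ge d^{k-\eta}/2$ tends to infinity. So in both cases
$$\mathbb E[t]\le1.1\,\delta N+\mathrm{negl}(d).$$
Since $t$ is an integer, $t>1.5\,\delta N$ implies $t\ge\max\{1,\,1.5\,\delta N\}$. By Markov's inequality, this has probability less than $3/4$ for large $d$.

Thus with probability at least $1/5$, the conclusion of Theorem 5.2 holds and
$$t\le1.5\,\delta N\le\min\{3N/4,\ d^{k-\eta/2}\}.$$
On this event, either $\alpha>c_0$ or
$$\alpha\ge\frac{c_0}4\cdot\frac Nn\cdot\min\Big\{1,\sqrt{\frac{\log d}{1.5\,\delta N}}\Big\}.$$
The displayed inequality holds in the first alternative as well. If $\delta n\le d^{k-\eta}$, it is the first bound of the theorem. Otherwise $d^{k-\eta}/2\le\delta N\le d^{k-\eta}$, and its right side is $\Omega(d^{(k-\eta)/2}/(\delta n))$.

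The expected error over $D\leftarrow\mathcal D_{n,N}$ is at least one fifth of the bound, so the same is true for some fixed database. ∎

## 6. Positive Results for Efficient Sanitizers

The average of $t$ sampled rows has error about $1/\sqrt t$. Once $t$ is large compared with the number of queries, a suitably weighted average does better.

### 6.1. The Convex Hull of a Sample

The following proof applies the sparsification argument behind margin bounds [19] at every scale.

**Lemma 6.1.** *Let $z_1,\dots,z_t$ be independent samples from a distribution on $\{0,1\}^m$ with mean $\mu$, where $m\ge2$. The expected $\ell_\infty$ distance from $\mu$ to their convex hull is $O(\sqrt m\log^2(mt)/t)$.*

*Proof.* Let $\gamma$ range over the scales $1,\frac12,\frac14,\dots$, ending with the first one that is at most $1/t$. We claim that for each scale there is a set $H_\gamma\subset\mathbb R^m$ with
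$$\log|H_\gamma|=O\big(\min\{m,\gamma^{-2}\}\log^2(mt)\big)$$
and the following property. Every $a$ with $\|a\|_1\le1$ has a random approximation $\tilde a\in H_\gamma$ such that
$$\Pr_{\tilde a}\big[|\langle\tilde a-a,z\rangle|>\gamma/4\big]\le\frac1{4t}\qquad\text{for every }z\in\{0,1\}^m.\tag{8}$$
If $m\le\gamma^{-2}$, round each coordinate of $a$ toward zero to a multiple of $\gamma/(4m)$. Otherwise, write $a$ as the mean of a random vector in $\{0,\pm e_1,\dots,\pm e_m\}$, and average $\lceil32\gamma^{-2}\log(8t)\rceil$ independent copies. In the second case (8) follows from Hoeffding's inequality.

Let $p_\gamma=C\min\{m,\gamma^{-2}\}\log^2(mt)/t$, for a large constant $C$. Consider the halfspaces $\{z:\langle\tilde a,z\rangle>\theta'\}$, where $\tilde a\in H_\gamma$ and $\theta'\in[-2,2]$ is a multiple of $\gamma/4$. A halfspace of mass at least $p_\gamma$ misses the whole sample with probability at most $e^{-tp_\gamma}$. By a union bound, with probability at least $1-1/t$, every such halfspace at every scale contains a sample point. Assume that this happens. The remaining event contributes at most $1/t$ to the expectation.

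By duality, the distance equals $\langle a,\mu\rangle-\theta$ for some $a$ with $\|a\|_1\le1$, where $\theta=\max_i\langle a,z_i\rangle$. Fix a scale $\gamma$. By (8), $\tilde a$ is accurate to within $\gamma/4$ on all sample points with probability at least $3/4$. By (8) and Markov's inequality, it is inaccurate on a set of mass at most $1/(2t)$ with probability at least $1/2$. Fix an $\tilde a$ with both properties.

Choose a multiple $\theta'$ of $\gamma/4$ in $[\theta+\gamma/4,\theta+\gamma/2]$. The halfspace given by $\tilde a$ and $\theta'$ contains no sample point, so its mass is less than $p_\gamma$. It contains every $z$ on which $\tilde a$ is accurate and $\langle a,z\rangle>\theta+\gamma$. Hence
$$\Pr_z[\langle a,z\rangle-\theta>\gamma]\le p_\gamma+\frac1{2t}\le2p_\gamma.$$
Since $\langle a,z\rangle-\theta\le2$ always, summing over the scales gives
$$\langle a,\mu\rangle-\theta\le\frac1t+\sum_\gamma2\gamma\cdot2p_\gamma.$$
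The lemma follows because $\sum_\gamma\min\{\gamma m,1/\gamma\}=O(\sqrt m)$. ∎

### 6.2. An Efficient Sanitizer for Marginals

*Proof of Theorem 1.2.* Let $m=|\mathcal Q_k|$, let $\phi(x)=(f(x))_{f\in\mathcal Q_k}$, and let $\mu=\phi(D)$. Put $t=\lfloor\delta n/2\rfloor$. If $t=0$, any fixed output meets the bound, so assume $\delta n\ge2$.

Publishing $t$ rows drawn independently and uniformly from $D$ is $(0,t/n)$-differentially private. By Hoeffding's inequality, its expected error is $O(\sqrt{\log(2m)/t})$. This gives the middle term of the bound. When the last term is smaller, we use the following sanitizer instead.

> **Sanitizer $\mathcal A(D)$.**
> 1. Draw $t$ rows $x'_1,\dots,x'_t$ independently and uniformly from $D$.
> 2. Add independent Gaussian noise of standard deviation $\sqrt m/(\delta n)$ to each coordinate of $\mu$. Round to multiples of $1/n$, and call the result $\tilde\mu$.
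> 3. By linear programming, find a probability vector $w$ that minimizes $\|\sum_iw_i\phi(x'_i)-\tilde\mu\|_\infty$.
> 4. Round $w$ to a probability vector whose entries are multiples of $1/n^2$, changing each entry by at most $1/n^2$. Output $n^2w_i$ copies of each $x'_i$.

The rounded noise vector can be sampled in polynomial time to within statistical distance $1/(20n)$, so $\mathcal A$ is efficient.

For privacy, change one row of $D$. The distribution of the sample moves by at most $t/n\le\delta/2$ in statistical distance. The vector $\mu$ moves by at most $\sqrt m/n$ in Euclidean norm, so the distribution of $\tilde\mu$ moves by at most $\delta/\sqrt{2\pi}+1/(10n)\le\delta/2$. These two objects are independent given $D$, and they determine the output. Hence $\mathcal A$ is $(0,\delta)$-differentially private.

For accuracy, the optimality of $w$ and the triangle inequality bound the error by
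$$\mathrm{dist}_\infty\big(\mu,\ \mathrm{conv}\{\phi(x'_i)\}\big)+2\|\tilde\mu-\mu\|_\infty+t/n^2.$$
By Lemma 6.1, the first term has expectation $O(\sqrt m\log^2(mt)/t)$. With exact noise, the second has expectation $O(\sqrt{m\log m}/(\delta n))$. The third term and the imperfect sampling add $O(1/n)$, since the error never exceeds $1$. As $m\le(2d)^k$ and $t\ge\delta n/4$, the theorem follows. ∎
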